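# On the Spectral Blindness of Polyhedral and Second-Order Cone Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a universality theorem for linear and second-order cone formulations. If a norm on $n\times n$ matrices has such a formulation of size $N\ge n$, then its average over random rotations is within a factor $1\pm\epsilon$ of a fixed multiple of the Frobenius norm, on every matrix of stable rank at least $C_\epsilon\log N(\log\log N)^2$. This threshold is optimal up to the $\log\log N$ factors. As a consequence, we determine the best approximation factor attainable at a given size for every unitarily invariant norm, up to an absolute constant and the same factors in $\log N$.

*Keywords:* Semidefinite optimization, Extended formulations, Unitarily invariant norms, Universality.

## 1. Introduction

Many semidefinite optimization problems (SDOs) are problems about singular values, of the form

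$$\min_{X\in\mathbb R^{n\times n}}\ \|X\|\quad\text{s.t.}\quad\langle A_i,X\rangle=b_i,\quad\forall i\in[m],\tag{1}$$

where $\|\cdot\|$ is unitarily invariant. Examples include the nuclear, spectral, Schatten and Ky Fan norms. Large semidefinite blocks are expensive, so it is tempting to replace $\|\cdot\|$ by a norm with a linear optimization (LO) or second-order cone (SOC) formulation.

Bertsimas and Cory-Wright [2] do this for the nuclear norm. They start from the Frobenius norm, refine it with cuts, and argue that the performance of such schemes depends on the starting approximation. Sasaki et al. [20] extend their cuts to all symmetric gauges. This leaves a basic question: how much spectral information, beyond the Frobenius norm, can a small LO or SOC formulation carry?

Counting facets does not answer the question, because auxiliary variables can help enormously. Indeed, Ben-Tal and Nemirovski [1] use them to approximate the Euclidean ball with a small LO. For semidefinite sets, Braun et al. [4] showed that no such construction exists in general. Fawzi [10] proved that approximating the unit-trace positive semidefinite (PSD) matrices within a constant factor requires size $\exp(\Omega(\sqrt n))$, or $\exp(\Omega(n^{1/3}))$ if only the Gaussian width must be matched. Song and Parrilo [21] extended both bounds to small semidefinite blocks. These arguments are built around rank-one matrices. They do not decide whether a small formulation can distinguish an orthogonal matrix from a matrix of rank $n/2$ with the same Frobenius norm.

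In a parallel development, Kothari et al. [14], Kothari and Lin [13], and Pelleriti and Pokutta [19] prove strong lower bounds for combinatorial problems. The last two bounds hold for SDO formulations too, so they do not apply to norms which have small SDO formulations.

### 1.1. Our Contributions

We show that, averaged over rotations, a small formulation carries almost no further information about a matrix with many comparable singular values. Let $\nu$ be a seminorm with an LO or SOC formulation of size $N\ge n$, and let $U,V$ be random orthogonal matrices. Theorem 1 gives a number $w$, depending only on $\nu$, such that

$$\mathbb E\,\nu(UXV)=(1\pm\epsilon)\,w\|X\|_F$$

for every $X$ of stable rank at least $C_\epsilon\log N(\log\log N)^2$. No symmetry is required of $\nu$ or of its formulation. At polynomial size, orthogonal matrices, Gaussian matrices and rotated projectors of rank $\log^2n$ therefore all receive asymptotically the same average value, after normalization.

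We use this to classify all objectives in Problem (1). Theorem 2 shows that, for every unitarily invariant norm, averaging the norm over $k\times k$ Gaussian sketches is an essentially optimal formulation. For the Schatten $p$-norm, size $e^{k}\ge n^3$ buys the factor $(n/k)^{|1/p-1/2|}$ and no better, up to constants and logarithms of $k$. We also raise the exponent $1/3$ in [10, 21] to $1-o(1)$, and obtain an obstruction to low-rank recovery.

The proof constructs an operator which turns functions of a low-rank random matrix into functions of a Gaussian matrix. It nearly preserves linear functions, and it preserves nonnegativity up to an almost exponentially small error. Hence it transports feasible solutions of any small formulation.

Several ingredients have precedents. Gradual replacement by Gaussians is Lindeberg's method, as in [17], and test functions of the form $x_-^p$ go back to Eaton [9]. Building bounded estimators from samples of doubling length is in the spirit of Nacu and Peres [18]. Kothari and Lin [13] use a different dyadic decomposition, which also loses a squared logarithm. The main new ingredient is the one-sided Bessel inequality of Proposition 3.

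### 1.2. Structure

- Section 2 proves the one-sided Bessel inequality.
- Section 3 constructs the transfer operator and proves the universality theorem.
- Section 4 gives applications to unitarily invariant norms, the PSD cone and low-rank recovery.

### 1.3. Notation

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the nuclear, Frobenius and spectral norms. The vector of singular values is $\sigma(X)$, and the stable rank is $\mathrm{sr}(X)=\|X\|_F^2/\|X\|_\sigma^2$. The vector $\mathbf e_m$ consists of $m$ ones, and $x_-=\max(-x,0)$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Gaussian vectors and matrices have independent standard normal entries, and $U,V$ are independent Haar orthogonal matrices. The letters $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Their values may change between lines.

An *$(N,d)$-formulation* of a convex set is a representation

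$$\mathcal B=\{X:\ \exists y,\ (X,y)\in\mathcal L,\ F_i(X,y)\succeq0\ \ \forall i\in[N]\},\tag{2}$$

where $\mathcal L$ is an affine subspace and the $F_i$ are affine maps into symmetric matrices of order at most $d$. A seminorm has an $(N,d)$-formulation if it is the gauge of a centrally symmetric set which has one. LOs have $d=1$. An SOC formulation of total cone dimension $N$ gives an $(N,2)$-formulation, by splitting its cones into three-dimensional ones [1]. Throughout,

$$L:=d\log(3nNd).$$

We use three standard facts.

- **(F1)** A $\lambda$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$ under the Gaussian measure. Under Haar measure on $SO(m)$, with $m\ge4$ and the Frobenius metric, the bound is $e^{-cmt^2/\lambda^2}$ [16, Chapter 5].
- **(F2)** An $r\times r'$ Gaussian matrix $G$ satisfies $\mathbb E\|GP\|_\sigma\le\|P\|_F+\sqrt r\|P\|_\sigma$ for every fixed $P$. If $r\le r'$, then $\mathbb E\sigma_{\min}(G)\ge\sqrt{r'}-\sqrt r$ [7, 11]. If $r=r'$, the inequality $(\mathbb E\|G\|_F)^2\le\mathbb E\|G\|_*\,\mathbb E\|G\|_\sigma$ gives $\mathbb E\|G\|_*\ge cr^{3/2}$.
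- **(F3)** An element $I$ of the $i$-th Wiener chaos, with values in a Euclidean space, satisfies $\|I\|_p\le(p-1)^{i/2}\|I\|_2$ for $p\ge2$ [12, Chapter 5]. If $\xi$ is a seminorm of a vector-valued Gaussian polynomial of degree at most two, then $\|\xi\|_p\le Cp\,\mathbb E\xi$ for $p\ge1$ [8, Section 3.2].

## 2. A One-Sided Bessel Inequality

Let $a_s\in\mathbb R^{n_1}$ and $b_s\in\mathbb R^{n_2}$, for $s\ge1$, be independent Gaussian vectors, and put $J_s=a_sb_s^\top$. The entries of $J_s$ are centered and orthonormal. No constant below depends on $n_1$ or $n_2$.

Let $A_m=[a_1\cdots a_m]$ and $B_m=[b_1\cdots b_m]$, and let $\mathcal F_m$ be the $\sigma$-algebra which they generate. A function of $(A_m,B_m)$ is *$m$-invariant* if it is unchanged by $(A_m,B_m)\mapsto(A_mO,B_mO)$ for every orthogonal $O$. If $v$ is $M$-invariant and $m\le M$, then $v_m:=\mathbb E[v\mid\mathcal F_m]$ is $m$-invariant.

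Bessel's inequality gives $\|\mathbb E[vJ_1]\|_F^2\le\mathbb Ev_1^2-(\mathbb Ev)^2$. In this section, we prove a version in which the square is replaced by a function vanishing on $[0,\infty)$. The difficulty is that rare, large positive values of $v_1$ can create a correlation which such a function does not detect. Invariance lets us detect these values by revealing more pairs.

### 2.1. Two Concentration Bounds

Fix a matrix $Q$ with $\|Q\|_F=1$. Let $H_m$ be the symmetric part of $A_m^\top QB_m$, and define the $m$-invariant variables

$$z_m=\frac{\operatorname{tr}H_m}m=\frac1m\sum_{s\le m}\langle Q,J_s\rangle,\qquad h_m=\frac{\|H_m\|_F}m.$$

**Proposition 1.** *There is an absolute constant $R$ with the following properties.*

*(a) For $0<\theta\le1$, we have $\mathbb P(|z_m|>\theta\text{ or }h_m>R)\le3e^{-c\theta^2m}$.*

*(b) Let $m\ge4$ be even and $\gamma\ge C/\sqrt m$. Fix $(A_m,B_m)$ with $|z_m|\le1$ and $h_m\le R+1$, and replace it by $(A_mO,B_mO)$, where $O$ is Haar distributed on $SO(m)$. Then*

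$$\mathbb P_O\big(|z_{m/2}-z_m|>\gamma\ \text{ or }\ h_{m/2}>h_m+\gamma\big)\le3e^{-c\gamma^2m}.$$

*Proof.* (a) For $|t|\le1/2$,

$$\mathbb Ee^{t\langle Q,J_1\rangle}=\prod_i(1-t^2\sigma_i(Q)^2)^{-1/2}\le e^{t^2}.$$

Hence $\mathbb P(|z_m|>\theta)\le2e^{-\theta^2m/4}$. For a fixed matrix $P$, (F1) bounds the $L^m$ norm of $\|PB_m\|_F$ by $C\sqrt m\|P\|_F$. Applying this to $B_m$ and then to $A_m$ gives $\|h_m\|_m\le C^2$. Take $R=eC^2$ and use Markov's inequality.

(b) The new $H_{m/2}$ is the leading block of $O^\top H_mO$. Since

$$\|O^\top H_mO-O'^\top H_mO'\|_*\le2\|H_m\|_F\|O-O'\|_F,$$

both $z_{m/2}$ and $h_{m/2}$ are $4(R+1)$-Lipschitz in $O$.

Write $H_m=z_m\mathbb I+H^0$. The traceless symmetric matrices form an irreducible representation of $SO(m)$, so $O^\top H^0O$ is centered and isotropic in that space. Its dimension is $(m+2)(m-1)/2$, while taking the leading block is an orthogonal projection of rank $m(m+2)/8$. The leading block of $O^\top H^0O$ therefore has expected squared norm at most $\frac m{4(m-1)}\|H^0\|_F^2$. Consequently,

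$$\mathbb E_Oz_{m/2}=z_m,\qquad\mathbb E_Oh_{m/2}\le\sqrt{\tfrac2m}+\sqrt{\tfrac m{m-1}}\,h_m\le h_m+\tfrac\gamma2.$$

Now apply (F1). ∎

### 2.2. A Bounded Estimator

We next bound $\|\mathbb E[vJ_1]\|_F$ by a correlation with a bounded variable, plus rapidly decaying corrections.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\kappa\in(0,1/4]$, and let $\ell\le M$ be powers of two, with $\ell$ sufficiently large in terms of $\kappa$. Let $v\in L^2$ be $M$-invariant, and put $D_m=v_m-\mathbb Ev$. Then there is a random variable $\phi$, with $\mathbb E\phi^2\le1$ and $|\phi|\le8\ell^\kappa$, such that*

$$\|\mathbb E[vJ_1]\|_F\le\frac{\mathbb E[D_\ell\phi]}{\sqrt\ell}+\sum_{\ell<m\le M}\alpha_{m,\ell}\,\mathbb E|D_m|+Ce^{-c_0M/\ell}\|v\|_2.\tag{3}$$

*Here $m$ ranges over powers of two, and*

$$\alpha_{m,\ell}=\exp\Big(-m^\kappa-\frac{c_0m}{\ell\log^2M}\Big).$$

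*Proof.* Choose $Q$ so that $\|\mathbb E[vJ_1]\|_F=\mathbb E[vz_1]$. By permutation invariance, this equals $\mathbb E[D_Mz_\ell]$. For powers of two between $\ell$ and $M$, define

$$\gamma_m=m^{\kappa-1/2}+\frac{\ell^{-1/2}}{\log_2M},\qquad\theta_M=\ell^{-1/2},\qquad\theta_{m/2}=\theta_m+\gamma_m.$$

Summing a geometric series gives $\theta_m\le8\ell^{\kappa-1/2}\le1$. Let

$$\mathcal G_m=\{|z_m|\le\theta_m,\ h_m\le R+\theta_m\}.$$

Let $\tau$ be the least such $m$ for which $\mathcal G_m$ holds, with $\tau=\infty$ if there is none. Since $\{\tau=m\}\in\mathcal F_m$,

$$\mathbb E[D_Mz_\ell]=\sum_{\ell\le m\le M}\mathbb E[D_mz_\ell1_{\tau=m}]+\mathbb E[D_Mz_\ell1_{\tau=\infty}].$$

The term $m=\ell$ is the first term in (3), with $\phi=\sqrt\ell\,z_\ell1_{\mathcal G_\ell}$.

For $m>\ell$, the event $\{\tau=m\}$ lies in $\mathcal G_m\setminus\mathcal G_{m/2}$. On $\mathcal G_m$ we have $|z_\ell|\le\|H_m\|_F\le(R+1)m$. Right multiplication by $O$ preserves $D_m$, $\mathcal G_m$ and the law of $(A_m,B_m)$. Averaging over $O$ and using Proposition 1(b), we bound the $m$-th term by

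$$3(R+1)m\,e^{-c\gamma_m^2m}\,\mathbb E|D_m|.$$

As $\gamma_m^2m\ge m^{2\kappa}+m/(\ell\log_2^2M)$, the coefficient is at most $\alpha_{m,\ell}$ when $\ell$ is large.

Finally, the last term is at most $\|D_M\|_2\|z_\ell\|_4\,\mathbb P(\mathcal G_M^c)^{1/4}$, which Proposition 1(a) bounds as required. ∎

### 2.3. The Inequality

**Proposition 3.** *Let $\epsilon\in(0,1)$, $p\in(2,3]$ and $\psi(x)=x_-^p$. There is $c'=c'(\epsilon,p)>0$ such that the following holds for every sufficiently large power of two $M$. With $\beta=c'/\log^2M$, there are weights $\omega_1,\dots,\omega_M\ge0$ satisfying*

$$\sum_m\omega_m(e^{\beta m}-1)\le(1+\epsilon)\beta,\tag{4}$$

*such that every $M$-invariant $v\in L^p$ satisfies*

$$\tfrac12\psi''(\mathbb Ev)\|\mathbb E[vJ_1]\|_F^2\le\sum_m\omega_m\big(\mathbb E\psi(v_m)-\psi(\mathbb Ev)\big)+e^{-c'M}\mathbb E|v|^p.\tag{5}$$

*Proof.* It suffices to obtain (4) with $6\epsilon$ in place of $\epsilon$. If $\mathbb Ev\ge0$, then (5) is trivial. By homogeneity, we may thus assume $\mathbb Ev=-1$. Put

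$$\mu=\|\mathbb E[vJ_1]\|_F,\qquad a=\tfrac{p(p-1)}2\le3,\qquad\chi(x)=\psi(x-1)-1+px.$$

The left side of (5) is $a\mu^2$, and the differences on its right side are $\mathcal E_m:=\mathbb E\chi(D_m)$. Comparing second derivatives gives $\chi(x)\ge\max(x_-^2,x_-^p)$. Since $\mathbb ED_m=0$,

$$\mathbb E|D_m|=2\mathbb E(D_m)_-\le2\min(\mathcal E_m^{1/2},\mathcal E_m^{1/p}).\tag{6}$$

Moreover, $\chi$ is convex and $\chi(x)=(a+o(1))x^2$ near zero. Hence there is $s_0>0$ such that

$$sx\le\chi(x)+(1+\epsilon)\frac{s^2}{4a}\qquad\forall x\in\mathbb R,\ |s|\le s_0.\tag{7}$$

Set $\kappa=(p-2)/12$. Choose a power of two $\ell_1$, large enough for Proposition 2, such that

$$48\ell_1^{\kappa-1/2}\le s_0,\qquad\sum_{m>\ell_1}me^{-m^\kappa}\le\frac{\epsilon^2}{96}.$$

Then choose a power of two $\ell_2>\ell_1$ with $3\cdot32^3\,\ell_1\ell_2^{-(p-2)/4}\le\epsilon$. Write $\alpha_m=\alpha_{m,\ell_2}$ and $c'=c_0/\ell_2$. For both $\ell=\ell_1$ and $\ell=\ell_2$, the last two terms of (3) sum to at most

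$$\Xi:=\sum_{\ell_1<m\le M}\alpha_m\mathbb E|D_m|+Ce^{-c'M}\|v\|_2.$$

By (6), the Cauchy–Schwarz inequality and $\|v\|_p\ge1$,

$$\Xi^2\le8\sum_{\ell_1<m\le M}\alpha_m\mathcal E_m+2C^2e^{-2c'M}\mathbb E|v|^p.$$

*Case 1: $\mu\le1/\ell_1$.* Let $\tilde\mu=\max(\mu-\Xi,0)$ and $\lambda=2a\sqrt{\ell_1}\tilde\mu/(1+\epsilon)$. Take $\phi$ from Proposition 2 with $\ell=\ell_1$. Then $|\lambda\phi|\le s_0$, so (7) gives

$$\mathcal E_{\ell_1}\ge\lambda\sqrt{\ell_1}\tilde\mu-(1+\epsilon)\frac{\lambda^2}{4a}=\frac{a\ell_1\tilde\mu^2}{1+\epsilon}.$$

As $\mu\le\tilde\mu+\Xi$, we obtain $a\mu^2\le(1+\epsilon)^2\mathcal E_{\ell_1}/\ell_1+6\Xi^2/\epsilon$.

*Case 2: $\mu>1/\ell_1$.* If $\Xi\ge\mu/2$, then $a\mu^2\le12\Xi^2$. Otherwise, (3) with $\ell=\ell_2$ and (6) give $\mu\le32\ell_2^{\kappa-1/2}\mathcal E_{\ell_2}^{1/p}$. Since $p(\kappa-1/2)\le-1-(p-2)/4$,

$$a\mu^2\le3\ell_1\mu^p\le\epsilon\,\mathcal E_{\ell_2}/\ell_2.$$

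In all cases, for large $M$,

$$a\mu^2\le\frac{(1+\epsilon)^2}{\ell_1}\mathcal E_{\ell_1}+\frac\epsilon{\ell_2}\mathcal E_{\ell_2}+\frac{96}\epsilon\sum_{\ell_1<m\le M}\alpha_m\mathcal E_m+e^{-c'M}\mathbb E|v|^p.$$

This defines the weights, which do not depend on $v$. We have $e^{\beta m}-1\le\beta me^{\beta m}$ and $\alpha_me^{\beta m}=e^{-m^\kappa}$. The left side of (4) is therefore at most

$$\beta\big[e^{\beta\ell_2}\big((1+\epsilon)^2+\epsilon\big)+\epsilon\big],$$

which is at most $(1+6\epsilon)\beta$ for large $M$. ∎

## 3. A Universality Theorem

In this section, we compare an $n_1\times n_2$ Gaussian matrix $G$ with

$$Y=j^{-1/2}(J_1+\dots+J_j)=j^{-1/2}A_jB_j^\top.$$

These matrices have the same covariance, but $Y$ has rank at most $j$. For the symmetric $n\times n$ analogues, closeness in total variation requires $j\gg n^3$ [6]. We show that, for formulations of size $N$, it is enough for $j$ to be slightly larger than $\log N$.

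### 3.1. An Almost Positive Transfer Operator

We write $L^2(Y)$ and $L^2(G)$ for the square-integrable functions of $Y$ and of $G$. Operators act entrywise on matrices.

**Proposition 4.** *Let $\epsilon\in(0,1)$, $j\ge C_\epsilon$ and $\delta=\exp(-c_\epsilon j/\log^2j)$. There are a number $\rho=\rho(\epsilon,j)\in[1-\epsilon,1]$ and a linear contraction $K:L^2(Y)\to L^2(G)$ such that*

$$K1=1,\qquad K^*1=1,\qquad KY=\rho G,\qquad K^*G=\rho Y.\tag{8}$$

*Moreover, all nonnegative $f\in L^3(Y)$ and $\tilde f\in L^3(G)$ satisfy*

$$\mathbb E(Kf)_-\le\delta\|f\|_3,\qquad\mathbb E(K^*\tilde f)_-\le\delta\|\tilde f\|_3.\tag{9}$$

*Proof.* We assume $\epsilon\le1/20$ and obtain $\rho\ge1-9\epsilon$, which suffices. Set

$$q=\lceil\epsilon j\rceil,\qquad T=j-8q,\qquad\rho=\sqrt{T/j},\qquad p=2+\epsilon/2.$$

Let $M\in(q/2,q]$ be a power of two, and take $\psi,\beta,\omega_m$ from Proposition 3.

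*Construction.* For $f\in L^2(Y)$ and $i\le j-r$, define the tensor

$$f_i^r=\mathbb E[f\,J_j\otimes J_{j-1}\otimes\dots\otimes J_{j-i+1}\mid\mathcal F_r].$$

Any $i$ distinct indices above $r$, in any order, give the same tensor. Thus $f_i^r$ is symmetric. It depends only on $A_rB_r^\top$, and it is a martingale in $r$. Products of entries of distinct matrices $J_s$ are orthonormal, so Bessel's inequality gives

$$\sum_i\binom{j-r}i\|f_i^r\|_F^2\le\mathbb E[f^2\mid\mathcal F_r].\tag{10}$$

Let $W_t$ be an independent standard Brownian motion in $\mathbb R^{n_1\times n_2}$. For a symmetric tensor $h$ of order $i$, define iterated integrals by $I_0(h)_t=h$ and

$$I_i(h)_t=\sum_\alpha\int_0^tI_{i-1}\big(h(\cdot,\alpha)\big)_s\,dW_s^\alpha,$$

where $\alpha$ ranges over matrix entries. Then $I_i(h)_t$ is a polynomial in $(t,W_t)$, lies in the $i$-th Wiener chaos, and has second moment $t^i\|h\|_F^2/i!$ [12, Chapter 7]. Put

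$$\Phi_t^r=\sum_{i=0}^qI_i(f_i^r)_t,\qquad G=W_T/\sqrt T,\qquad Kf=\Phi_T^0.$$

Since $T^i/i!\le\binom ji$ for $i\le q$, inequality (10) shows that $K$ is a contraction. The identities $K1=1$ and $KY=\rho G$ follow from the definition. The other two identities in (8) follow from

$$\mathbb E[Kf]=\mathbb Ef,\qquad\mathbb E[(Kf)G]=\sqrt T\,\mathbb E[fJ_1]=\rho\,\mathbb E[fY].$$

*Moment bounds.* Now let $f\ge0$ and $\|f\|_p=1$. Suppose that $t+r\le j-2q$. Then $\binom{j-r}i\ge(t+q)^i/i!$ for $i\le q+1$, and $t/(t+q)\le1-\epsilon$.

Let $\Theta_t^r=I_q(f_{q+1}^r)_t$. This is a matrix, because one tensor index is left free. By (10), the conditional second moments of $I_i(f_i^r)_t$ and $\Theta_t^r$ are at most $(1-\epsilon)^i$ and $2(1-\epsilon)^q$ times $\mathbb E[f^2\mid\mathcal F_r]$, respectively. As $(p-1)(1-\epsilon)\le e^{-\epsilon/2}$, applying (F3) conditionally on $\mathcal F_r$ gives

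$$\|\Phi_t^r\|_p\le C_\epsilon,\qquad\big\|\,\|\Theta_t^r\|_F\big\|_p\le2e^{-\epsilon q/4}.\tag{11}$$

*A differential inequality.* Let $u(t,r)=\mathbb E\psi(\Phi_t^r)$. We have $u(0,r)=0$, because $\Phi_0^r=\mathbb E[f\mid\mathcal F_r]\ge0$. Moreover, $d\Phi_t^r=\langle\Gamma_t^r-\Theta_t^r,dW_t\rangle$, where

$$\Gamma_t^r=\sum_{i=0}^qI_i(f_{i+1}^r)_t=\mathbb E[\Phi_t^{r+1}J_{r+1}\mid\mathcal F_r,W].$$

Since $\psi$ is twice continuously differentiable, Itô's formula gives

$$\partial_tu(t,r)=\tfrac12\mathbb E\big[\psi''(\Phi_t^r)\|\Gamma_t^r-\Theta_t^r\|_F^2\big].$$

Suppose that $t+r\le j-3q$, and condition on $\mathcal F_r$ and $W$. Then $v=\Phi_t^{r+M}$ is an $M$-invariant function of the next $M$ pairs. Its successive conditional expectations are $\Phi_t^{r+m}$, and its correlation with $J_{r+1}$ is $\Gamma_t^r$. We use

$$\|\Gamma-\Theta\|_F^2\le(1+\epsilon)\|\Gamma\|_F^2+(1+1/\epsilon)\|\Theta\|_F^2.$$

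Apply (5) to the first term, and Hölder's inequality to the second. With (11), this yields

$$\partial_tu(t,r)\le(1+\epsilon)\sum_m\omega_m\big(u(t,r+m)-u(t,r)\big)+\delta_1,\tag{12}$$

where $\delta_1=C_\epsilon e^{-c_\epsilon j}$.

*Solving the inequality.* Let $S_t$ be the compound Poisson process which starts at zero and jumps by $m$ at rate $(1+\epsilon)\omega_m$. Let $\tau$ be the first time at which $S_t-t>5q$. Before $\tau$, we have $(T-t)+S_t\le j-3q$. Hence (12) shows that $u(T-t,S_t)+\delta_1t$ is a submartingale up to time $\min(\tau,T)$.

If $\tau>T$, the process ends at a point where $u=0$. If $\tau\le T$, then $(T-\tau)+S_\tau\le j-2q$, so (11) applies. Therefore

$$u(T,0)\le C_\epsilon\,\mathbb P(\tau\le T)+\delta_1T.$$

By (4), the process $\exp(\beta S_t-(1+\epsilon)^2\beta t)$ is a supermartingale. If $\tau\le T$, its value at $\tau$ is at least $e^{\beta(5q-3\epsilon j)}$. Thus $\mathbb P(\tau\le T)\le e^{-2\beta\epsilon j}$.

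We conclude that $\|(Kf)_-\|_p\le\delta\|f\|_p$ for all $f\ge0$, which gives the first part of (9). For the second, take $f$ to be the indicator of $\{K^*\tilde f<0\}$. Then

$$\mathbb E(K^*\tilde f)_-=-\mathbb E[\tilde f\,Kf]\le\|\tilde f\|_2\|(Kf)_-\|_2\le\delta\|\tilde f\|_3.\qquad∎$$

### 3.2. Transporting Feasible Solutions

Applying $K$ to a feasible solution of (2) preserves all equalities and barely violates the inequalities. We repair the violation by moving toward an analytic center. The normalization plays the same role as the rescaling of Briët et al. [5].

**Proposition 5.** *Let $\nu$ be a seminorm on $\mathbb R^{n\times n}$ with an $(N,d)$-formulation. Let $j\ge C_\epsilon L\log^2L$, and take $\rho$ from Proposition 4. For every $Z\in\mathbb R^{n\times n}$ and every linear map $\Lambda:\mathbb R^{n_1\times n_2}\to\mathbb R^{n\times n}$,*

$$\mathbb E\nu(Z+\rho\Lambda G)\le(1+\epsilon/n)\,\mathbb E\nu(Z+\Lambda Y).$$

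*The same inequality holds with $G$ and $Y$ interchanged.*

*Proof.* We prove the displayed inequality. The other follows by using $K^*$ instead of $K$.

Let $\nu$ be the gauge of the set $\mathcal B$ in (2). Add the scalar block $F_0\equiv1$, and put $D=(N+1)d$. Given $\zeta>0$, choose a centrally symmetric polytope in $\mathcal B$ whose gauge satisfies $\nu_0\le\nu+\zeta\|\cdot\|_F$. Let $X_l$, $l\ge1$, be its vertices, and let $\xi_l=(X_l,y_l)$ be feasible lifts.

Restrict each $F_i$ to the range of $\sum_lF_i(\xi_l)$. This loses nothing on the affine hull of the $\xi_l$. Let $\xi_0=(X_0,y_0)$ maximize $\sum_i\log\det F_i$ over their convex hull. After a congruence, $F_i(\xi_0)=\mathbb I$, and first-order optimality gives $\sum_i\operatorname{tr}F_i(\xi_l)\le D$ for every $l$.

Write $X:=Z+\Lambda Y=\sum_l\lambda_lX_l$, where the $\lambda_l\ge0$ are measurable functions of $Y$ with sum $\nu_0(X)$. Put $\lambda_l'=K\lambda_l$. By (8),

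$$X':=Z+\rho\Lambda G=\sum_l\lambda_l'X_l,\qquad\mathbb E\sum_l\lambda_l'=\mathbb E\nu_0(X).$$

Each $P_i=\sum_l\lambda_lF_i(\xi_l)$ is PSD, with trace at most $D\nu_0(X)$. Let $\tau=\max_i\lambda_{\min}(KP_i)_-$.

For $t>\tau$, the number $\theta=t+\sum_l\lambda_l'$ is positive, because of the block $F_0$. The point $(t\xi_0+\sum_l\lambda_l'\xi_l)/\theta$ lies in the affine hull of the $\xi_l$. At this point, $F_i$ equals $(KP_i+t\mathbb I)/\theta\succeq0$, so the point is feasible. Hence $\nu(X'+tX_0)\le\theta$. Since $\nu(X_0)\le1$,

$$\mathbb E\nu(X')\le\mathbb E\nu_0(X)+2\mathbb E\tau.$$

To bound $\tau$, take an $\eta$-net $\mathcal U$ of the unit sphere of block $i$, with $\eta\le1$ and $|\mathcal U|\le(3/\eta)^d$. Then

$$\lambda_{\min}(KP_i)_-\le\sum_{u\in\mathcal U}\big(K(u^\top P_iu)\big)_-+2\eta\|KP_i\|_F.$$

Choose $\eta=3\delta^{1/(d+1)}$. Using (9), the contraction property and (F3),

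$$\mathbb E\tau\le7D^2\delta^{1/(d+1)}\|\nu_0(X)\|_3\le CD^2\delta^{1/(d+1)}\,\mathbb E\nu_0(X).$$

Our assumption on $j$ ensures that $\eta\le1$ and that the last coefficient is at most $\epsilon/(2n)$. Letting $\zeta\to0$ completes the proof. ∎

### 3.3. Arbitrary Spectra

We can now prove the central result.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds. Let $\nu$ be a seminorm on $\mathbb R^{n\times n}$ with an $(N,d)$-formulation, and set*

$$k=\lceil C_\epsilon L\log^2L\rceil,\qquad w=\tfrac1n\mathbb E\nu(G),$$

*where $G$ is an $n\times n$ Gaussian matrix. Then every $X\in\mathbb R^{n\times n}$ satisfies*

$$\big|\mathbb E\nu(UXV)-w\|X\|_F\big|\le\epsilon\,w\max\{\|X\|_F,\sqrt k\|X\|_\sigma\}.$$

*In particular, $\mathbb E\nu(UXV)=(1\pm\epsilon)w\|X\|_F$ whenever $\mathrm{sr}(X)\ge k$.*

**Remark 1.** For $d\le2$ and $N\ge n$, the threshold is $k=O_\epsilon(\log N(\log\log N)^2)$. It cannot be replaced by $o(\log N)$. Indeed, maximizing $|u^\top Xv|$ over a $1/4$-net approximates the spectral norm within a factor $2$, with $N=e^{O(n)}$. Its averages on normalized projectors of ranks $n$ and $n/100$ differ by a factor of at least $5$.

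**Remark 2.** The formulation is fixed before $U$ and $V$ are drawn. The theorem therefore limits starting approximations and precomputed pools of cuts. It does not limit cuts generated from the instance being solved.

*Proof of Theorem 1.* We work with $\epsilon\le1/10$ and rescale it at the end. Constants hidden in $O(\epsilon)$ are absolute. Take $j=\lceil C_\epsilon L\log^2L\rceil$, large enough for Proposition 5 and for $e^{-j/2}\le\epsilon/n$. Set

$$h=\lceil\epsilon^{-2}\rceil,\qquad m=hj,\qquad m'=h^2j.$$

The seminorm $\bar\nu(X)=\mathbb E\nu(UXV)$ is unitarily invariant, and $\mathbb E\bar\nu(G)=nw$. We may write $\bar\nu(X)=g(\sigma(X))$, where $g$ is a seminorm invariant under permutations and sign changes. In particular, $g$ is monotone on nonnegative vectors. We pad shorter vectors with zeros. Proposition 5 holds for $\bar\nu$, by averaging over $U$ and $V$.

By (F1) and (F2), an $r\times r'$ Gaussian matrix with $j\le r\le r'/h$ satisfies

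$$\mathbb E\sigma_{\min}\ge(1-\epsilon)\sqrt{r'},\qquad\mathbb E\max\Big\{1,\frac{\sigma_{\max}}{(1+2\epsilon)\sqrt{r'}}\Big\}\le1+\frac\epsilon n.\tag{13}$$

*Step 1: low rank.* Let $x\in\mathbb R_+^r$, with $r\le n/h$, consist of constant groups of length $j$. Take $n_1=n_2=n$. Then

$$A_r\operatorname{Diag}(x)B_r^\top=\sum_lc_lY_l,$$

where the $Y_l$ are independent copies of $Y$ and $\sum_lc_l^2=\|x\|_2^2$. There are at most $n$ terms. Replacing them by Gaussian matrices one at a time, using both inequalities of Proposition 5, gives

$$\mathbb E\bar\nu(A_r\operatorname{Diag}(x)B_r^\top)=(1\pm O(\epsilon))\,nw\|x\|_2.$$

The variable inside the expectation lies between $\sigma_{\min}(A_r)\sigma_{\min}(B_r)g(x)$ and $\sigma_{\max}(A_r)\sigma_{\max}(B_r)g(x)$. Thus (13) gives

$$g(x)=(1\pm O(\epsilon))\,w\|x\|_2.\tag{14}$$

*Step 2: compressing the spectrum.* Let $y\in\mathbb R_+^{n-m'}$, $t\ge0$ and $Z=\operatorname{Diag}(y,0)$. Take $(n_1,n_2)=(m,m')$. Let $\Lambda$ multiply its argument by $t/\sqrt{m'}$ and place it inside the lower right $m'\times m'$ corner. The singular values of $Z+\Lambda P$ are then those of $Z$ together with those of $tP/\sqrt{m'}$.

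By (13) and the monotonicity of $g$, with Jensen's inequality for the lower bounds,

$$g\big(y,(1-\epsilon)t\mathbf e_m\big)\le\mathbb E\bar\nu(Z+\Lambda G)\le(1+\tfrac\epsilon n)\,g\big(y,(1+2\epsilon)t\mathbf e_m\big),$$

$$g\big(y,(1-\epsilon)^2t\sqrt h\,\mathbf e_j\big)\le\mathbb E\bar\nu(Z+\Lambda Y)\le(1+\tfrac\epsilon n)^2g\big(y,(1+2\epsilon)^2t\sqrt h\,\mathbf e_j\big).$$

Put $\gamma=\rho(1-\epsilon)^2/(1+2\epsilon)^2$. Combining these bounds with Proposition 5, and rescaling $t$, gives

$$g(y,\gamma t\mathbf e_m)\le(1+\tfrac\epsilon n)^3g(y,t\sqrt h\,\mathbf e_j),\qquad g(y,\gamma t\sqrt h\,\mathbf e_j)\le(1+\tfrac\epsilon n)^3g(y,t\mathbf e_m).$$

Now let $x\ge0$ have length at most $n-m'$ and consist of constant groups of length $m$. Form $x'$ by replacing each group $t\mathbf e_m$ by $t\sqrt h\,\mathbf e_j$. Apply the last two inequalities to each group in turn. Every group is multiplied by $\gamma$ only once, so

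$$\gamma g(x)\le e^{3\epsilon}g(x'),\qquad\gamma g(x')\le e^{3\epsilon}g(x).$$

Step 1 applies to $x'$, and $\|x'\|_2=\|x\|_2$. Hence (14) also holds for $x$.

*Step 3: rounding.* Suppose that $n\ge3m'$, and let $x=\sigma(X)$ be in decreasing order. Divide its leading coordinates into as many groups of length $m$ as fit in the first $n-m'$ positions. Let $\bar x$ equal the minimum of $x$ on each group, and zero on the remaining coordinates.

Then $x-\bar x$ is a sum of nonnegative vectors, each supported on at most $2m'$ coordinates. Their largest entries sum to at most $x_1$, by telescoping. Step 2 applies to $\bar x$ and to $\mathbf e_{2m'}$, so

$$g(x-\bar x)\le x_1g(\mathbf e_{2m'})\le Cw\sqrt{m'}\,x_1,\qquad\|x-\bar x\|_2\le\sqrt{2m'}\,x_1.$$

It follows that

$$\big|g(x)-w\|x\|_2\big|\le Cw\big(\epsilon\|x\|_2+\sqrt{m'}\,x_1\big).\tag{15}$$

If $n<3m'$, averaging over permutations and using (F2) gives

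$$nw\ge g(\mathbf e_n)\,\mathbb E\|G\|_*/n\ge c\sqrt n\,g(\mathbf e_n).$$

Thus $g(x)$ and $w\|x\|_2$ are both at most $Cw\sqrt n\,x_1$, and (15) holds again. Taking $k\ge m'/\epsilon^2$ and rescaling $\epsilon$ proves the theorem. ∎

## 4. Applications

In this section, we apply Theorem 1 to Problem (1), to outer approximations of the PSD cone, and to low-rank recovery.

### 4.1. Unitarily Invariant Norms

For a unitarily invariant norm on $\mathbb R^{n\times n}$ and $k\in[n]$, define

$$\Delta_k=\max\Big\{\frac{\|X\|}{\|X'\|}:\ \|X\|_F=\|X'\|_F=1,\ \mathrm{sr}(X)\ge k,\ \mathrm{sr}(X')\ge k\Big\}.$$

This is the factor achieved by the best multiple of the Frobenius norm on matrices of stable rank at least $k$. We call $\nu$ an *$\alpha$-approximation* if $\nu\le\|\cdot\|\le\alpha\nu$. The upper bound below uses two-sided Gaussian sketches, which are familiar from streaming algorithms for Schatten norms [15].

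**Theorem 2.** *Let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb R^{n\times n}$.*

*(a) If an $\alpha$-approximation has an $(N,d)$-formulation, and the threshold $k$ of Theorem 1 is at most $n$, then $\alpha\ge\frac{1-\epsilon}{1+\epsilon}\Delta_k$.*

*(b) For every $k\in[n]$, there is a $C\Delta_k$-approximation with an LO formulation of size $n^2e^{Ck}$.*

*Proof.* (a) For $X,X'$ as in the definition of $\Delta_k$, Theorem 1 gives

$$\|X\|\le\alpha\,\mathbb E\nu(UXV)\le\alpha(1+\epsilon)w,\qquad\|X'\|\ge\mathbb E\nu(UX'V)\ge(1-\epsilon)w.$$

(b) We write $\asymp$ for equality up to absolute constants, and define the norm of a $k\times k$ matrix by padding with zeros. Let $\gamma=\|\mathbb I_k\|/\sqrt k$. With independent Gaussian matrices $G\in\mathbb R^{k\times n}$ and $G'\in\mathbb R^{n\times k}$, define the unitarily invariant norm

$$s(X)=\tfrac1k\,\mathbb E\|GXG'\|.$$

First, $s(X)\asymp\|X\|$ if $X$ has rank at most $k$. To see this, we may take all three matrices to be $k\times k$. The upper bound follows from $\mathbb E\|G\|_\sigma\le2\sqrt k$. For the lower bound, remove the orthogonal polar factors of $G$ and $G'$ and apply Jensen's inequality, using

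$$\mathbb E(G^\top G)^{1/2}=\tfrac1k\mathbb E\|G\|_*\,\mathbb I\succeq c\sqrt k\,\mathbb I.$$

Second, $s(X)\asymp\gamma\|X\|_F$ if $\mathrm{sr}(X)\ge k$. Indeed, let $Z=GXG'$. Two applications of (F2) give $\mathbb E\|Z\|_\sigma\le3\sqrt k\|X\|_F$, while (F3) gives $\mathbb E\|Z\|_F\ge ck\|X\|_F$. Hence $\mathbb E\|Z\|_*\ge ck^{3/2}\|X\|_F$. The claim follows from

$$\tfrac1k\|\mathbb I_k\|\,\|Z\|_*\le\|Z\|\le\|\mathbb I_k\|\,\|Z\|_\sigma.$$

For general $X$, let $X_1$ retain its top $k$ singular values, and let $X_2$ have singular values $\min(\sigma_i,\sigma_k)$. Then $X_2$ is zero or has stable rank at least $k$. Every unitarily invariant norm of $X$ lies between the maximum and the sum of its values at $X_1$ and $X_2$. Moreover, $\|X_2\|/(\gamma\|X_2\|_F)$ lies in a fixed interval which contains $1$ and has endpoint ratio $\Delta_k$. A multiple of $s$ is therefore a $C\Delta_k$-approximation.

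It remains to discretize $s$. By (F3), $\|GXG'\|$ is subexponential at the scale of its mean. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $s$, which has at most $9^{n^2}$ points. This gives $Cn^2$ pairs $(G,G')$ whose empirical mean lies in $[3/4,5/4]$ on the net. It then lies in $[1/3,5/3]$ on the whole sphere.

Finally, we approximate $\|\cdot\|$ on $k\times k$ matrices. Take a $1/2$-net of the dual unit ball of its symmetric gauge, and rearrange the absolute values of each point decreasingly. Within a factor $2$, this writes $\|Z\|$ as a maximum of at most $5^k$ nonnegative combinations of the Ky Fan norms

$$\sigma_1(Z)+\dots+\sigma_i(Z)=\min_{Z_1+Z_2=Z}\ \|Z_1\|_*+i\|Z_2\|_\sigma$$

(see [3, Section IV.2]). Replace the spectral norm by the polyhedral norm of Remark 1, and the nuclear norm by its dual. This loses a constant factor and uses $e^{Ck}$ inequalities for each pair $(G,G')$. ∎

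For large $n$ and $N\ge n^3$, the best LO or SOC factor thus lies between $\frac13\Delta_{k_1}$ and $C\Delta_{k_2}$. Here $k_1\asymp\log N(\log\log N)^2$ and $k_2\asymp\log N$, both capped at $n$. Table 1 evaluates $\Delta_k$ for common norms. In each case the extremes are attained, up to constants, at scaled projectors.

**Table 1.** The factor $\Delta_k$ for common norms.

| Norm | $\Delta_k$ |
|---|---|
| Nuclear or spectral | $\sqrt{n/k}$ |
| Schatten $p$ | $(n/k)^{\lvert1/p-1/2\rvert}$ |
| Ky Fan $r$ | $\Theta\big(\sqrt{r/k+n/\max(r,k)}\big)$ |

We draw three conclusions.

- For each fixed $p\ne2$, approximating the Schatten $p$-norm within any constant factor requires size $\exp(\Omega(n/\log^2n))$.
- The Frobenius starting point of [2] is optimal among polynomial-size approximations of the nuclear norm, up to a factor $O(\sqrt{\log n}\log\log n)$.
- For the Ky Fan norm with $r=\lfloor\sqrt n\rfloor$, the best factor stays at $\Theta(n^{1/4})$ from polynomial size all the way to size $\exp(c\sqrt n/\log^2n)$.

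### 4.2. Outer Approximations of the PSD Cone

The expected maximum of $\langle G,X\rangle$ over unit-trace PSD matrices is $\Theta(\sqrt n)$. The $2\times2$ minor relaxation has expected value at most $n$, since it implies $\|X\|_F\le1$ [2]. No small formulation does much better.

**Corollary 1.** *Let $\mathcal Q$ be a bounded set of symmetric unit-trace matrices which contains all the PSD ones and has an $(N,d)$-formulation. If $n\ge CL\log^2L$, then*

$$\mathbb E\sup_{X\in\mathcal Q}\langle G,X\rangle\ge\frac{cn}{\sqrt L\log L}.$$

*Proof.* Let $\mathcal N$ be spanned by $\mathbb I$ and the skew-symmetric matrices, and let $\nu$ be the gauge of $\mathcal Q-\mathcal Q+\mathcal N$. This set has a $(2N,d)$-formulation and contains every unit-trace PSD matrix. Hence $\nu\le\|\cdot\|_*$. Applying Theorem 1 with $\epsilon=1/2$ to a projector of rank $k$ gives $w\le2\sqrt k$.

Let $G_0$ be the projection of $G$ onto $\mathcal N^\perp$. Then $\|G_0\|_F^2\le\nu(G)\sup_{X\in\mathcal Q-\mathcal Q}\langle G,X\rangle$. By the Cauchy–Schwarz inequality,

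$$cn^2\le(\mathbb E\|G_0\|_F)^2\le2nw\,\mathbb E\sup_{X\in\mathcal Q}\langle G,X\rangle.\qquad∎$$

In particular, matching the Gaussian width within a constant factor requires LO or SOC size $\exp(\Omega(n/\log^2n))$, compared with $\exp(\Omega(n^{1/3}))$ in [10, 21].

### 4.3. Low-Rank Recovery

Suppose that we observe $PX^\star$, where $P$ is an orthogonal projection on $\mathbb R^{n\times n}$, and minimize $\nu(X)$ subject to $PX=PX^\star$. The least-squares solution $PX^\star$ is always feasible. In matrix completion, it fills the missing entries with zeros.

**Corollary 2.** *Let $\nu$ and $k$ be as in Theorem 1, and let $X^\star=U\Sigma V$ with $\mathrm{sr}(\Sigma)\ge k$. For every fixed $P$,*

$$\mathbb E\nu(PX^\star)\le\frac{1+\epsilon}{1-\epsilon}\,\mathbb E\nu(X^\star).$$

*If $P$ is instead an independent, uniformly random projection of rank $m$, the right side can be multiplied by $\sqrt m/n$.*

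*Proof.* Apply Theorem 1 to $\nu$ and to $\nu\circ P$. It remains to compare $\mathbb E\nu(PG)$ with $\mathbb E\nu(G)$. For fixed $P$, Jensen's inequality gives $\mathbb E\nu(PG)\le\mathbb E\nu(G)$. For random $P$, the matrix $PG$ is spherically symmetric, and its length has the $\chi_m$ distribution. The ratio of the two expectations is then $\mathbb E\chi_m/\mathbb E\chi_{n^2}\le\sqrt m/n$. ∎

Consider well-conditioned matrices of rank $r=\lceil\log^2n\rceil$, with $n$ large. On average, no polynomial-size LO or SOC norm prefers the true matrix to its zero-filled version by more than a factor $1+o(1)$. Even with $0.99n^2$ Gaussian measurements, every such norm gives the least-squares solution a strictly smaller expected value than the truth. By contrast, the nuclear norm recovers the matrix from $O(nr)$ Gaussian measurements [22].

We have not removed the factor $\log^2L$ from Theorem 1, and we have not optimized its dependence on $\epsilon$ or $d$.
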